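# Closed macroscopic laws for driven Ising dynamics on random regular graphs of large degree: the number of order parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many order parameters a closed macroscopic theory needs for the Glauber dynamics of the Ising ferromagnet on large random $d$-regular graphs. The spins start independent and unbiased, and are driven by a time-dependent coupling in $[0,b/d]$ and field in $[-1,1]$. A closed theory is any list of real numbers that depends continuously on the schedule and determines its own further evolution. It must predict the magnetization to within $\varepsilon$ for all schedules of duration at most $T$. For $b>1$, for $\varepsilon$ up to any fixed level below the Curie–Weiss magnetization, and for large fixed $d$, the least number of order parameters is $\exp\Theta\big(\sqrt{T+\ln(1/\varepsilon)}\big)$. If the controls change at most once per sweep, it lies between constant multiples of $T/\ln^2T$ and $T$. For $0<b<1$ and $d\ge6$ it is $\exp\Theta\big(\sqrt{\ln(1/\varepsilon)}\big)$, uniformly in $T$. The lower bound in $\varepsilon$ also holds for simulated annealing of vertex covers on random $d$-regular graphs, for $d\ge6$ and a generic field.

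## 1. Introduction

Two kinds of theory describe the dynamics of spins on finitely connected random graphs. Generating functional analysis and the dynamic cavity method [2, 3, 4] are exact. Their order parameter is a distribution of spin histories, whose size is exponential in the number of time steps. Matrix product approximations compress it well in numerical experiments [9].

Dynamical replica theory (DRT) [5, 7] and related closures [6, 8] follow a fixed list of observables instead. Mozeika and Coolen [1] chose the joint distribution of spins and fields, and reproduced simulated annealing runs for vertex cover almost perfectly. Their case for DRT is that its accuracy can be improved systematically while its size stays independent of time. They also announce an exact version, for parallel dynamics, whose size grows at most linearly with time.

This leaves open how many order parameters are really necessary. In the fully connected ferromagnet one suffices for all times and all schedules, since $\dot m=-m+\tanh(b(t)m+h(t))$. At finite connectivity particular closures can be tested against simulations, but such tests cannot exclude a better choice of observables.

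We answer the question for the ferromagnet on random regular graphs of large degree, the model of [6]. The order parameters may be arbitrary continuous functionals of the past schedule, and their equations may be nonlinear. If the temperature stays above the critical region, their number need not grow with the time horizon $T$. If it may fall below, the number needed is $\exp\Theta(\sqrt T)$, even when errors of order one are tolerated. The lower bound applies to every version of DRT with well-posed flow equations, with or without replica symmetry. We know of no earlier bound of this kind.

Several tools are borrowed. Fliess [10] showed that a rank formed from Lie brackets gives the dimension of exact analytic realizations of a control system. The use of the Borsuk–Ulam theorem against continuous parametrizations follows DeVore, Howard and Micchelli [11]. Chen's iterated integrals [12] are established state variables for driven systems [13]. We show that the Lie rank of Glauber dynamics grows exponentially, that this survives quantitatively with positive durations, and that the ferromagnet magnifies the resulting tiny differences to order one. The phase ordering theorems of [14, 15] assume a sufficiently large initial bias, so we prove the instability estimate that we need.

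Section 2 defines the model and states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats vertex cover, and section 6 discusses the scope of the results. Three estimates are proved in the appendices.

## 2. Model definitions and macroscopic laws

### 2.1. The dynamics

Spins $\sigma_v=\pm1$ sit on a random $d$-regular graph with $N$ vertices. Initially they are independent and unbiased. Each site has a rate one Poisson clock. When it rings, $\sigma_v$ is redrawn with mean
$$f(S_v)=\tanh(\beta S_v+h),\qquad S_v=\sum_{x\sim v}\sigma_x .$$
The controls $\beta$ and $h$ are the bond and the external field divided by the temperature. The pair $(\beta,h)$ ranges over a compact set $U$.

A *schedule* $u$ is a map $[0,t]\to U$ with finitely many constant pieces. It is *slow* if every piece lasts at least one unit of time. We write $uw$ for $u$ followed by $w$.

Let $m(u)$ be the limit as $N\to\infty$ of the magnetization at the end of $u$. A spin at time $t$ depends on sites at distance $r$ or more with probability at most $(dt)^r/r!$. Hence the limit exists, and equals the mean spin at the root $o$ for the same process on the infinite $d$-regular tree [16]. We work on this tree.

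For a function $F$ of finitely many spins, let $\langle F\rangle$ be its uniform average and put $\partial_vF=\frac12(F|_{\sigma_v=1}-F|_{\sigma_v=-1})$. The generator is
$$L=-\mathcal N+V_f,\qquad \mathcal N=\sum_v\sigma_v\partial_v,\qquad V_f=\sum_vf(S_v)\partial_v .\tag{1}$$
If the successive pieces of $u$ have generators $L_{i_1},\dots,L_{i_p}$ and durations $\tau_1,\dots,\tau_p$, then
$$m(u)=\big\langle e^{\tau_1L_{i_1}}\cdots e^{\tau_pL_{i_p}}\sigma_o\big\rangle .\tag{2}$$

### 2.2. Closed theories

A *closed theory* with $\ell$ order parameters, horizon $T$ and accuracy $\varepsilon$ assigns a vector $\Omega_t(u)\in\mathbb R^\ell$ to every schedule $u$ of duration $t\le T$. It must have three properties.

* **Continuity.** For each $t$, the map $\Omega_t$ is continuous for the $L^1$ distance between schedules.
* **Closure.** If $\Omega_t(u)=\Omega_t(u')$, then $\Omega_{t+s}(uw)=\Omega_{t+s}(u'w)$ for every $w$ of duration $s\le T-t$.
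* **Accuracy.** There are functions $\hat m_t$ with $|m(u)-\hat m_t(\Omega_t(u))|\le\varepsilon$ for all $u$.

Every well-posed system $\dot\Omega=G(t,\Omega,\beta(t),h(t))$ has the first two properties. Continuity prevents many real numbers from being packed into the digits of one.

Let $\ell(T,\varepsilon)$ be the least possible $\ell$. Define $\ell_{\rm slow}(T,\varepsilon)$ in the same way, using only slow schedules. Both theorems below concern
$$U=[0,b/d]\times[-1,1].$$
The critical coupling is $\operatorname{artanh}\frac1{d-1}=\frac1d+O(d^{-2})$, so $b=1$ marks the transition for large $d$. For $b>1$, let $m_b$ be the positive root of $m=\tanh(bm)$.

**Theorem 1.** *Let $b>1$ and $0<\varepsilon_0<m_b$. For every $d\ge d_0(b,\varepsilon_0)$ there is a constant $C$ such that, for all $T\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$C^{-1}\sqrt{T+\ln(1/\varepsilon)}\ \le\ \ln\big(\ell(T,\varepsilon)+2\big)\ \le\ C\sqrt{T+\ln(1/\varepsilon)},$$
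$$C^{-1}\,T/\ln^2T\ \le\ \ell_{\rm slow}(T,\varepsilon)+2\ \le\ CT .$$

Since $m_b\to1$ as $b\to\infty$, any tolerance below $1$ is covered for suitable $b$ and $d$. The tolerance $1$ is met by always predicting zero.

**Theorem 2.** *Let $0<b<1$ and $d\ge6$. There is a constant $C$ such that, for all $T\ge2$ and $0<\varepsilon\le\frac12$,*
$$C^{-1}\sqrt{\ln(1/\varepsilon)}\ \le\ \ln\big(\ell(T,\varepsilon)+2\big)\ \le\ C\sqrt{\ln(1/\varepsilon)} .$$

Constants $C$ may change from line to line. They depend at most on $d$, $U$ and $\varepsilon_0$.

## 3. Construction of closed theories

Here $U$ is any compact set, and $\bar\beta=\max_U|\beta|$. Run two copies of the process with the same clocks and the same uniform random numbers. The probability $\Delta_x$ that they differ at $x$ obeys
$$\dot\Delta_x\le-\Delta_x+\bar\beta\sum_{y\sim x}\Delta_y .\tag{3}$$
Put $\|F\|_{\rm osc}=2\sum_v\|\partial_vF\|_\infty$. By (3), the transition operator $P$ of any schedule of duration $t$ satisfies
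$$\|P\sigma_o\|_{\rm osc}\le2e^{(d\bar\beta-1)t}.\tag{4}$$

Let $\phi(t)\in\mathbb R^{d+2}$ consist of the constant $1$ and the $d+1$ values of $f$ at time $t$. The iterated integrals of order $j$ over a time window are
$$\int_{t_1<\dots<t_j}\phi_{\alpha_1}(t_1)\cdots\phi_{\alpha_j}(t_j)\,dt_1\cdots dt_j ,\tag{5}$$
with all $t_i$ in the window.

**Lemma 3.** *There is $C_0=C_0(d)$ with the following property. Suppose two schedules of equal duration at most $\delta<1/C_0$ have the same iterated integrals up to order $k$. Then their transition operators satisfy*
$$\|PF-P'F\|_\infty\le(C_0\delta)^{k+1}\|F\|_{\rm osc}$$
*for every continuous $F$.*

*Proof.* Let $n_v$ be the number of rings at $v$, and call a component of $\{v:n_v\ge1\}$ a cluster. For $z=1/(C_0\delta)>1$ we have $\mathbb E[z^{n_v};n_v\ge1]\le e^{1/C_0}-1$. At most $(ed)^l$ connected sets of size $l$ contain a given site. For large $C_0$ all clusters are therefore finite. Moreover, a given site lies in a cluster with more than $k$ rings with probability at most
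$$z^{-k-1}\sum_{l\ge1}\big(ed(e^{1/C_0}-1)\big)^l\le(C_0\delta)^{k+1}.$$

Condition on the starting configuration and on all $n_v$. The clusters evolve independently, since their outer neighbours do not move. In a cluster with $j$ rings, the ring times are independent and uniform, and each update kernel is linear in $\phi$. The transition matrix of the cluster is thus a linear function of the integrals (5) of order $j$. We can therefore couple the two processes so that their final states differ only in clusters with more than $k$ rings. ∎

*Proof of the upper bounds.* Divide time into windows of length $\delta=e^{-k}/C_0$. As order parameters take the integrals (5) of orders at most $k$, over the elapsed part of each window. They obey closed equations: while a window is current,
$$\dot\Omega_{\alpha_1\dots\alpha_j}=\Omega_{\alpha_1\dots\alpha_{j-1}}\,\phi_{\alpha_j}(t),\qquad\Omega_\emptyset=1 .$$
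Let $\hat m_t(\Omega)$ be the magnetization of any schedule of duration $t$ that produces $\Omega$.

If two schedules produce the same $\Omega$, exchange them one window at a time. By Lemma 3 and (4), their magnetizations differ by at most
$$2(T/\delta+1)\,e^{d\bar\beta T}e^{-k(k+1)}\le CTe^{d\bar\beta T-k^2}.$$
This is below $\varepsilon$ for $k=\lceil C\sqrt{T+\ln(1/\varepsilon)}\,\rceil$. The number of order parameters is at most $(T/\delta+1)(d+2)^{k+1}\le e^{Ck}$.

If $d\bar\beta=b<1$, keep only the windows that meet $[t-T_0,t]$, where $T_0=\ln(4/\varepsilon)/(1-b)$. Continuity and closure still hold. By (4), the discarded past contributes an error of at most $\varepsilon/2$. The retained windows contribute at most $CT_0e^{-k^2}$. So $k=\lceil C\sqrt{\ln(1/\varepsilon)}\,\rceil$ suffices, and again $\ell\le e^{Ck}$.

For slow schedules, store the integrals of $\beta(t)$ and $h(t)$ against $1,t,t^2$ over the elapsed part of each unit interval. On such an interval, the difference of two slow controls changes sign at most twice. If it is orthogonal to all quadratic polynomials, it vanishes. These $6\lceil T\rceil$ numbers thus determine the schedule, and give an exact closed theory. ∎

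## 4. Limits of closure

Let $d\ge6$. We first show that $O(n)$ generators can write any $n$-bit word into the spin correlations and read it back. We then deduce that a small theory must confuse two schedules with different magnetizations. Finally we amplify the difference.

### 4.1. Elementary moves

Write $\sigma_A=\prod_{v\in A}\sigma_v$, and call the sites of the finite set $A$ *occupied*. Define the *move* $R_{k,j,i}$ by $R_{k,j,i}\,\sigma_A=\sum\sigma_{A'}$. The sum runs over all ways to obtain $A'$ as follows:

1. choose $v\in A$ with exactly $k$ occupied neighbours;
2. choose $j$ of its occupied neighbours and $i$ of its vacant neighbours;
3. vacate $v$ and the $j$ chosen sites, and occupy the $i$ chosen sites.

Let $\mathcal L$ be the span of $\mathcal N$ and all $V_f$, with $f$ an arbitrary function of $S_v$. Let $\mathfrak g$ be the Lie algebra generated by $\mathcal L$.

**Lemma 4.** *Every move belongs to $\mathfrak g$.*

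*Proof.* Let $H$ be a real $2\times2$ matrix, acting on functions of one spin in the basis $(1,\sigma)$. Put
$$\Phi(H)=\sum_v\Big(\bigotimes_{x\sim v}H_x\Big)\partial_v .$$
Let $\mathcal V$ be the finite-dimensional span of these operators. Write $\sigma$ also for multiplication by the spin. Then $\Phi(\alpha+\alpha'\sigma)\in\mathcal L$ for all real $\alpha,\alpha'$.

Commutation with $V_1=\sum_v\partial_v$ and with $\mathcal N$ preserves $\mathcal V$, and hence preserves $\mathcal V\cap\mathfrak g$. The exponentials of these two linear maps send $\Phi(H)$ to
$$\Phi(e^{s\partial}He^{-s\partial})\qquad\text{and}\qquad e^{-s}\,\Phi(e^{s\sigma\partial}He^{-s\sigma\partial}).$$
The four matrices $1$, $\sigma$, $[\partial,\sigma]$, $[\sigma\partial,\sigma]$ are linearly independent. By the inverse function theorem, the conjugates of the matrices $\alpha+\alpha'\sigma$ obtained in this way contain an open set. Since $\Phi$ is polynomial, $\mathcal V\subset\mathfrak g$. Finally, $R_{k,j,i}$ is the coefficient of $H_{11}^{k-j}H_{01}^{j}H_{10}^{i}H_{00}^{d-k-i}$ in $\Phi(H)$. ∎

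### 4.2. Writing and reading a word

Put $W_a=R_{4,4-a,1}R_{1,0,5}$ for $a\in\{2,3\}$, and $E_k=R_{k,k,1}$. For $x,y\in\{2,3\}^n$ define
$$\Psi_x=E_5\,W_{x_n}\cdots W_{x_1}\,R_{0,0,1}R_{0,0,6},\qquad Y_y=[\cdots[[R_{0,0,0},E_{y_1}],E_{y_2}],\dots,E_{y_n}].$$

**Lemma 5.** *The number $\langle Y_y\Psi_x\sigma_o\rangle$ is a positive integer if $x=y$, and zero otherwise.*

*Proof.* A *record* of $(x_1,\dots,x_k)$ is a set built on a path $v_0,\dots,v_k$. It consists of the site $v_k$, called the head, five neighbours of $v_k$ off the path, and $x_i$ neighbours of $v_{i-1}$ off the path for each $i$. We use repeatedly that moves with first index at least $1$ annihilate independent sets.

The move $R_{0,0,6}$ replaces $o$ by six neighbours. Then $R_{0,0,1}$ shifts one of them. If it shifts to $o$ we obtain a record of the empty word, and otherwise an independent set.

Apply $W_a$ to a record of $(x_1,\dots,x_k)$. Only the five occupied neighbours of the head can be the centre of $R_{1,0,5}$. The chosen one becomes a vacant site $v_{k+1}$ with five new occupied neighbours. The head is now the only occupied site with four occupied neighbours. The second move leaves $a$ of them in place and shifts the head. There are three outcomes.

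* The head shifts to $v_{k+1}$. This gives a record of $(x_1,\dots,x_k,a)$.
* It shifts off the path. This gives an independent set.
* It shifts to $v_{k-1}$. Then no occupied site has more than three occupied neighbours, and this remains true after $R_{1,0,5}$. The set is annihilated by $W_2$, $W_3$ and $E_5$.

So only records of $x$ survive the factor $E_5$. This factor removes the five occupied neighbours of the head and shifts the head. The result is independent unless the head shifts to $v_{n-1}$.

No $E_k$ produces the empty set, so $\langle E_kF\rangle=0$ for all $F$. Consequently
$$\langle Y_yF\rangle=\langle R_{0,0,0}E_{y_1}\cdots E_{y_n}F\rangle .$$
With the head at $v_{i-1}$, the move $E_{y_i}$ gives zero unless $y_i=x_i$. In that case it removes the $x_i$ occupied neighbours and shifts the head. For $i>1$, only the shift to $v_{i-2}$ avoids an independent set. For $i=1$ a single occupied site remains, and $R_{0,0,0}$ removes it. All coefficients that occur are positive integers. ∎

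### 4.3. Two schedules that a small theory confuses

Fix controls in $U$ whose generators $L_0,\dots,L_{d+1}$ span $\mathcal L$. Let $\lambda$ be the largest value of $|f|$ among them. Choose $\Lambda\ge1$ so that $\mathcal N$, and each $V_f$ with $f$ the indicator of one value of $S_v$, is a combination $\sum_ic_iL_i$ with $\sum_i|c_i|\le\Lambda$. We impose
$$\lambda s\,e^{ds}\le c_0(d),\tag{6}$$
where $s$ bounds the total duration and $c_0(d)>0$ is small enough for Appendices A and B.

**Lemma 6** (Appendix A). *Under (6), the function (2) extends analytically to complex durations with $\sum_j|\tau_j|<s$. Its modulus there is at most $2e^s$.*

**Proposition 7.** *There are constants $C_1,C$, depending only on $d$, with the following property. Let*
$$p=3C_1n2^n,\qquad 0<\rho\le2,\qquad s=20p\rho,\qquad\Gamma=2\Lambda e^s\max(1,1/\rho),$$
*and assume (6). For every closed theory with $T\ge s$ and $2\ell+4\le2^n$, there are schedules $u,u'$ of equal duration $t\le s$, using only the chosen controls, such that*
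$$\Omega_t(u)=\Omega_t(u'),\qquad m(u)-m(u')\ge\Gamma^{-Cn}.$$
*If $\rho=2$, this also holds for theories of slow schedules, with $u,u'$ slow.*

*Proof.* Put $M=2^n$. For a word $I=(i_1,\dots,i_k)$ write
$$L_I=L_{i_1}\cdots L_{i_k},\qquad L_{[I]}=[L_{i_1},[L_{i_2},\dots,[L_{i_{k-1}},L_{i_k}]\cdots]].$$

*Step 1: a large determinant.* By Lemma 4, each move is a fixed Lie polynomial in elements of $\mathcal L$. The Dynkin–Specht–Wever theorem [17] states that a homogeneous Lie polynomial $\sum c_IL_I$ of degree $k$ equals $k^{-1}\sum c_IL_{[I]}$. Hence $Y_y$ is a combination of brackets $L_{[I]}$, and $\Psi_x$ is a combination of products $L_J$. The words have length at most $C_1n$. In each combination the absolute values of the coefficients sum to at most $(2\Lambda)^{Cn}$.

The matrix in Lemma 5 has determinant at least $1$. By multilinearity in its rows and columns, there are words $I_1,\dots,I_M$ and $J_1,\dots,J_M$ with
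$$\big|\det\big(\langle L_{[I_\mu]}L_{J_\nu}\sigma_o\rangle\big)_{\mu,\nu}\big|\ge(2\Lambda)^{-CnM}.\tag{7}$$

*Step 2: a Jacobian at complex durations.* Replace each $I_\mu=(i_1,\dots,i_k)$ by the palindrome $(i_1,\dots,i_{k-1},i_k,i_{k-1},\dots,i_1)$. Call the concatenation of these $M$ palindromes the *preparation*. Give every letter of the preparation, and of each $J_\nu$, its own duration. Let $\tau$ be the vector of all these durations, and let $\zeta_\mu$ be the duration of the middle letter of palindrome $\mu$.

Let $F_\nu(\tau)$ be the magnetization after the preparation followed by $J_\nu$. This schedule has at most $p$ pieces. On $\|\tau\|_\infty\le18\rho$, Lemma 6 and Cauchy's inequalities bound the first partial derivatives of $F_\nu$ by $\Gamma$, and the second by $\Gamma^2$. On this set
$$\mathcal D(\tau)=\det(\partial F_\nu/\partial\zeta_\mu)\qquad\text{satisfies}\qquad|\mathcal D|\le(M\Gamma)^M\le\Gamma^{(n+1)M}.\tag{8}$$

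Now set every $\zeta_\mu=0$, and give mirrored letters opposite durations. Each palindrome becomes the identity. As power series,
$$\frac{\partial F_\nu}{\partial\zeta_\mu}=\big\langle g_\mu L_{i_k}g_\mu^{-1}P_\nu\sigma_o\big\rangle,\qquad g_\mu=e^{t_1L_{i_1}}\cdots e^{t_{k-1}L_{i_{k-1}}},$$
where $P_\nu$ is the product of exponentials belonging to $J_\nu$. Each remaining variable occurs in only one row or only one column. The coefficient in $\mathcal D$ of the product of all remaining variables is therefore the determinant in (7). There are at most $2C_1nM$ of these variables. Cauchy's inequality gives a complex point $\tau^*$ with
$$\|\tau^*\|_\infty\le\rho,\qquad|\mathcal D(\tau^*)|\ge\Gamma^{-CnM}.$$

*Step 3: positive durations.* Consider the curve
$$\tau(z)=\operatorname{Re}\tau^*+z\operatorname{Im}\tau^*+3\rho(1+z^2)(1,\dots,1).$$
We have $\tau(\mathrm i)=\tau^*$, and $\|\tau(z)\|_\infty\le18\rho$ for $|z|\le2$. For $z\in[-1,1]$ all durations lie in $[\rho,8\rho]$.

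By the two-constants theorem [18], there is an absolute constant $\omega\in(0,1)$ such that every function $g$ analytic on $|z|\le2$ satisfies
$$|g(\mathrm i)|\le\Big(\max_{[-1,1]}|g|\Big)^{\omega}\Big(\max_{|z|\le2}|g|\Big)^{1-\omega}.$$
Apply this to $\mathcal D(\tau(z))$ and use (8). We obtain a point with all durations in $[\rho,8\rho]$ at which $|\mathcal D|\ge\Gamma^{-CnM}$.

*Step 4: antipodal preparations.* At this point regard $F=(F_\nu)$ as a function of $\zeta$ alone. The singular values of its Jacobian are at most $M\Gamma$, and their product is $|\mathcal D|$. So at least $M/2$ of them are at least $\gamma=\Gamma^{-Cn}$. Hence the hyperplane $\sum_\mu a_\mu=0$ contains a subspace of dimension $M/2-1\ge\ell+1$ on which the Jacobian multiplies lengths by at least $\gamma$.

Take the sphere of radius $r=\gamma M^{-3/2}\Gamma^{-2}\le\rho/2$ in this subspace. For $a$ on the sphere, Taylor's theorem gives
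$$|F(\zeta+a)-F(\zeta-a)|\ge2\gamma r-M^{3/2}\Gamma^2r^2=\gamma r .$$
All these preparations have the same total duration, and every piece lasts at least $\rho/2$. By continuity and the Borsuk–Ulam theorem, some pair $\zeta\pm a$ has the same order parameters. For this pair, some $F_\nu$ differs by at least $\gamma r/\sqrt M$. Append $J_\nu$ to both preparations and use closure. ∎

### 4.4. Amplification

**Lemma 8** (Appendix B). *There is $y_0=y_0(d)>0$ with the following property. Let $u$ have duration at most $s$ and $|f|\le\lambda$, assume (6), and let $\sigma$ be the final configuration. For every site $v$, finite set $B\not\ni v$, and real numbers $|y_x|\le y_0$,*
$$\left|\frac{\mathbb E\big[\sigma_v\prod_{x\in B}(1+y_x\sigma_x)\big]}{\mathbb E\big[\prod_{x\in B}(1+y_x\sigma_x)\big]}-m(u)\right|\le\frac{2\|y\|_\infty}{y_0^2}.$$

**Lemma 9** (Appendix C). *Let $b>1$ and $0<m_*<m_b$. There is $\kappa>0$ such that the following holds for all large $d$. Start from independent spins of mean $\eta\in(0,1]$, and use the constant control $(b/d,0)$. Then the magnetization at time $t$ is at least $\min(\eta e^{\kappa t},m_*)$.*

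For Theorem 1 we fix $m_*=(\varepsilon_0+m_b)/2$, and take $d_0\ge6$ from Lemma 9.

**Proposition 10.** *In the setting of Theorem 1, let $u,u'$ satisfy the hypotheses of Lemma 8, with $m(u)-m(u')\ge\gamma$ for some $\gamma\in(0,1]$. There is a slow schedule $w$ of duration at most $C\ln(2/\gamma)$ such that*
$$m(uw)\ge m_*,\qquad m(u'w)\le-m_* .$$

*Proof.* Put $a=\frac12(m(u)+m(u'))$ and $\vartheta=c\gamma$, with $c=c(d)>0$ small. The first piece of $w$ lasts $\ln(1/\vartheta)\ge1$. It has $\beta=0$, and its field solves $(1-\vartheta)\tanh h=-\vartheta a$.

Given the configuration $\sigma$ before this piece, the spins $\xi_x$ after it are independent, with means $\vartheta(\sigma_x-a)$. As a function of $\sigma_x$, the probability of $\xi_x$ is proportional to $1+y_x\sigma_x$, with $|y_x|\le2\vartheta$. Bayes' rule and Lemma 8 show that, after $u$,
$$\mathbb E[\xi_v\mid\xi_B]\ge\vartheta\big(m(u)-a-4\vartheta/y_0^2\big)\ge\vartheta\gamma/4=:\eta$$
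for every finite $B\not\ni v$. Revealing the spins one at a time, we see that $\xi$ stochastically dominates independent spins of mean $\eta$. After $u'$, it is dominated by independent spins of mean $-\eta$.

The second piece has control $(b/d,0)$ and lasts $1+\kappa^{-1}\ln(1/\eta)$. Ferromagnetic dynamics preserves stochastic order. Lemma 9 and spin reversal now give both inequalities. ∎

### 4.5. Proof of the lower bounds

For small $\epsilon_1>0$ use the controls $(i\epsilon_1,\,i\epsilon_1(d+1))\in U$, for $i=0,\dots,d+1$. Then $L_0=-\mathcal N$ and $L_i-L_0=V_{f_i}$, where $f_i(S)=\tanh(i\epsilon_1(S+d+1))$.

The $d+1$ values of $S+d+1$ are distinct and positive, and all odd Taylor coefficients of $\tanh$ are nonzero. By the Cauchy–Binet and Vandermonde formulas, $\det(f_i(S))_{i\ge1,S}$ is asymptotic to a nonzero multiple of $\epsilon_1^{(d+1)^2}$. So the generators span $\mathcal L$, and
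$$\lambda\le C\epsilon_1,\qquad\Lambda\le C\epsilon_1^{-(d+1)^2}.$$
Given a closed theory, let $n$ be the least integer with $2^n\ge2\ell+4$. Then $2^n\le4(\ell+2)$.

*All schedules.* Fix $\epsilon_1$, and fix $s\le1$ satisfying (6). With $\rho=s/(20p)$ we have $\Gamma\le e^{Cn}$. Proposition 7 gives two schedules with the same order parameters whose magnetizations differ by at least $e^{-Cn^2}$. Accuracy forces $2\varepsilon\ge e^{-Cn^2}$, so
$$\ln(1/\varepsilon)\le C\ln^2(\ell+2).\tag{9}$$
This completes the proof of Theorem 2.

For Theorem 1, append the schedule of Proposition 10. The total duration is at most $Cn^2$. If this were within the horizon, the theory would make the same prediction for two magnetizations that differ by at least $2m_*>2\varepsilon$. Hence $T\le Cn^2\le C\ln^2(\ell+2)$. With (9), this proves the first lower bound.

*Slow schedules.* Take $\rho=2$, so that $s=40p$. Take $\epsilon_1=e^{-Cp}$ with $C$ large enough for (6). Then $\Gamma\le e^{Cp}$. If $T\ge s$, Proposition 7 gives a difference of at least $e^{-Cnp}$, and Proposition 10 amplifies it within total time $Cnp$. Whether or not $T\ge s$, we conclude that
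$$T\le Cnp\le C(\ell+2)\ln^2(\ell+2).$$
This implies $\ell+2\ge C^{-1}T/\ln^2T$, and completes the proof of Theorem 1. ∎

## 5. Application to the vertex cover problem

In the annealing algorithm of [1], $\sigma_v=1$ means that $v$ is covered. The spin is redrawn with mean $\tanh(\beta'(Jn_v+\theta))$, where $n_v=(d-S_v)/2$ counts uncovered neighbours. Only the inverse temperature $\beta'$ is controlled. This is the dynamics of section 2 with $U$ a line segment.

**Corollary 11.** *Consider this algorithm on random $d$-regular graphs with $d\ge6$, started from independent unbiased spins. Let $J>0$ and $2\theta/J\notin\mathbb Z$. Allow all schedules with $\beta'$ in a fixed compact interval of positive length. Then, for $T\ge2$ and $0<\varepsilon\le\frac12$,*
$$C^{-1}\sqrt{\ln(1/\varepsilon)}\le\ln\big(\ell(T,\varepsilon)+2\big)\le C\sqrt{T+\ln(1/\varepsilon)} .$$
*In particular, no finite closed theory gives the covered fraction $(1+m)/2$ exactly.*

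*Proof.* The upper bound was proved for every compact $U$. The proof of (9) needs only that the available generators span $\mathcal L$. If they did not, there would be a nontrivial relation
$$\alpha+\sum_{j=0}^dc_j\tanh\big(\beta'(Jj+\theta)\big)=0$$
on the interval, and by analyticity for all real $\beta'$. Expansion at $\beta'=0$ gives $\alpha=0$ and $\sum_jc_j(Jj+\theta)^{2k+1}=0$ for all $k\ge0$. The numbers $|Jj+\theta|$ are distinct and nonzero, so all $c_j$ vanish. ∎

The values $J=1$, $\theta=-0.99$ used in [1] satisfy the hypothesis.

## 6. Discussion

For the ferromagnet of large degree, a theory whose size is independent of time exists at every accuracy when $b<1$. When $b>1$, a theory with $\ell$ order parameters makes an error of order one, on some schedule, by time $C\ln^2(\ell+2)$. This is sharp up to the constant. For slow schedules, recording the whole schedule is optimal up to a factor of order $\ln^2T$. Both effects are due to finite connectivity, since the fully connected model needs only one order parameter.

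The lower bounds concern the worst schedule. Our schedules are finely tuned and are not monotone coolings, so there is no conflict with the numerical success of DRT in [1, 6]. The upper bounds count order parameters, and do not provide a fast way to evaluate $\hat m_t$.

We have not treated Poissonian graphs, the case $b=1$, or the growth with $T$ at small degree. Large degree enters only through Lemma 9. On Poissonian graphs the local magnetizations vary from site to site, and Proposition 10 would need a new argument.

## Appendix A. Analyticity in the durations

We prove Lemma 6. First update only the spins in a finite ball, so that (2) is an entire function. For $F=\sum_Ac_A\sigma_A$ put $\|F\|=\sum_A|c_A|$. If $F$ has degree at most $q$, then $V_fF$ has degree at most $q+d$, and
$$\|V_fF\|\le2^d\lambda q\|F\|,\qquad\|e^{-z\mathcal N}F\|\le e^{|z|q}\|F\| .$$
Expand (2) in powers of the operators $V_f$ by Duhamel's formula. The term of order $k$ has modulus at most
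$$\frac{s^k}{k!}\,e^{s(1+kd)}\prod_{j=0}^{k-1}2^d\lambda(1+jd)\le e^s\big(2^dd\,\lambda se^{ds}\big)^k\le e^s2^{-k},$$
provided $c_0$ is small. Each term is independent of the ball once the ball is large. The finite-volume functions therefore converge uniformly to an analytic function bounded by $2e^s$. Its Taylor coefficients are those of the formal series (2), and at positive durations it equals $m$. ∎

## Appendix B. Conditional averages

We prove Lemma 8, again first in finite volume. We may assume $0<\lambda\le1$. Declare each ring *active* with probability $\lambda$. At an active ring draw the spin with mean $f/\lambda$, and at other rings toss a fair coin. Each site belongs independently, with probability $\pi_x\le\lambda s\le c_0$, to the set $A$ of sites with an active ring.

For complex $|y_x|\le y_0$, write
$$Z(y)=\mathbb E\prod_x(1+y_x\sigma_x)=\prod_x(1-\pi_x)\sum_{A,X}\ \prod_{x\in A}\frac{\pi_x}{1-\pi_x}\prod_{x\in X}y_x\ \mathbb E[\sigma_X\mid A].$$
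Split $A\cup X$ into *polymers*, its components under steps of length at most two. Sites outside $A$ evolve without reference to their neighbours. Given $A$, the spins in a polymer thus depend only on the randomness at sites within distance one of it. These neighbourhoods are disjoint for different polymers. So $\mathbb E[\sigma_X\mid A]$ factorizes, with each factor depending only on the parts of $A$ and $X$ in its polymer.

The sum is therefore a polymer partition function, in which compatible polymers are at distance at least three. Its weights satisfy
$$|w(K)|\le\Big(\frac{1+y_0}{1-c_0}-1\Big)^{|K|}.$$
The Kotecký–Preiss theorem [19] states that it is nonzero if, for every $K$, the sum of $|w(K')|e^{|K'|}$ over polymers $K'$ incompatible with $K$ is at most $|K|$. At most $(ed^2)^l$ polymers of size $l$ contain a given site. The condition therefore holds when $c_0$ and $y_0$ are small in terms of $d$.

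Let $r(y)$ be the ratio in Lemma 8. It is analytic on the polydisc of radius $y_0$. Adding the site $v$ to $B$ multiplies $Z$ by $1+y_vr(y)$, which cannot vanish for $|y_v|\le y_0$. Hence $|r|\le1/y_0$. The Schwarz lemma gives $|r(y)-r(0)|\le2\|y\|_\infty/y_0^2$. For fixed $B$ and real $y$, this bound passes to infinite volume. ∎

## Appendix C. Growth of a small bias

We prove Lemma 9. Here $\beta=b/d$ and $h=0$, and **constants $C$ depend only on $b$**.

*An update that reads few neighbours.* We use a version of the two-coin method of [20]. At a ring of $v$, draw independent pairs $(s_i,A_i)$ for $i\ge1$. Each $s_i$ is a fair sign. Each $A_i$ contains every neighbour of $v$ independently with probability $1-e^{-2\beta}$. The new spin is the first $s_i$ that equals all the spins in $A_i$.

A proposed sign $s$ is accepted with probability $e^{\beta sS_v-b}$, so this is the Glauber update. It is a random increasing function $\varphi$ of the spins in $Q$, the union of the $A_i$ before the first empty one. Since $\mathbb P(A_i=\emptyset)=e^{-2b}$ and $\mathbb E|A_i|^2\le2b+4b^2$, we have $\mathbb E|Q|^2\le C$.

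Call an input *pivotal* if reversing it changes $\varphi$. Let $I(\varphi)\le|Q|$ be the mean number of pivotal inputs under uniform spins. Since $\varphi$ is increasing, $I(\varphi)=\langle\varphi S_v\rangle$. Hence
$$\mathbb EI(\varphi)=\langle S_v\tanh\beta S_v\rangle\ge b-b^3/d.\tag{C.1}$$

*Branch processes.* Couple initial configurations $\xi^+\ge\xi^-$ of means $\pm\eta$, independently across sites. For $v\ne o$, run four processes on the subtree below $v$, with the parent of $v$ frozen. All use the same clocks and update functions. Name the spin at $v$ as follows.

| | parent frozen at $-1$ | parent frozen at $+1$ |
|---|---|---|
| start $\xi^+$ | $X_v$ | $\overline X_v$ |
| start $\xi^-$ | $\underline Y_v$ | $Y_v$ |

These quadruples have the same law for all $v$, and are independent for siblings. Both $X_v$ and $Y_v$ lie between $\underline Y_v$ and $\overline X_v$. In a process on any larger tree, the spin at $v$ is at least $X_v$ if the start is $\xi^+$, and at most $Y_v$ if the start is $\xi^-$. Put
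$$q(t)=\mathbb P\big(X_v(t)=1,\ Y_v(t)=-1\big).$$
By spin reversal, the magnetization from $\xi^+$ equals the probability that the two ordered processes on the whole tree differ at $v$. It is therefore at least $q(t)$.

Inequality (3) also holds for ordered copies in the present coupling, since $\Delta_x$ is half the difference of their means. For $d\ge4b^2$, the function $d^{-r/2}$ of the distance $r$ from the frozen parent is a supersolution. Gronwall's inequality gives
$$\mathbb P(\overline X_v\ne X_v)=\mathbb P(\underline Y_v\ne Y_v)\le d^{-1/2}$$
at all times. Call $v$ *settled* if $\underline Y_v=\overline X_v$. By symmetry, the value of a settled site is a fair sign. The last bound and $\mathbb EY_v=-\mathbb EX_v$ give
$$z:=\mathbb P(v\text{ is not settled})\le q+2d^{-1/2},\qquad\mathbb EX_v\ge q-d^{-1/2}.\tag{C.2}$$

*The recursion.* Let $\psi(t)$ be the probability that a fresh $\varphi$ at $v$ does both of the following:

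* it returns $+1$ on the inputs $X_w(t)$ of the children, with parent $-1$;
* it returns $-1$ on the inputs $Y_w(t)$ of the children, with parent $+1$.

Conditioning on the last ring at $v$ gives
$$q(t)\ge\eta e^{-t}+\int_0^te^{-(t-t')}\psi(t')\,dt'.\tag{C.3}$$

Both conditions hold in the following event: the parent is not in $Q$, one child $w\in Q$ has $(X_w,Y_w)=(1,-1)$, the rest of $Q$ is settled, and $w$ is pivotal. These events are disjoint for different $w$. Given $|Q|$, the parent lies in $Q$ with probability $|Q|/d$. By (C.1) and (C.2),
$$\psi\ge q\Big(\mathbb EI(\varphi)-(z+d^{-1})\,\mathbb E|Q|^2\Big)\ge q\big(b-Cq-Cd^{-1/2}\big).\tag{C.4}$$

Also, $\psi$ is at least the difference between the two probabilities of returning $+1$. By symmetry, independence of the $d-1$ children and (C.2),
$$\psi\ge\mathbb E\tanh\Big(\beta\Big(\sum_wX_w-1\Big)\Big)\ge\tanh(bq)-Cd^{-1/2}.\tag{C.5}$$

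Choose $q_0\in(0,m_*)$ with $b-Cq_0>1$. Use (C.4) for $q\le q_0$ and (C.5) for $q\ge q_0$. Since $\tanh(bm_*)>m_*$ and $\tanh$ is concave on $[0,\infty)$, there is $\kappa>0$ such that, for all large $d$,
$$\psi\ge(1+\kappa)\min(q,m_*).$$
Insert this into (C.3). The function $\min(\eta e^{\kappa t},m_*)$ satisfies the reverse integral inequality. The nonlinearity is nondecreasing and Lipschitz, so Gronwall's inequality gives $q(t)\ge\min(\eta e^{\kappa t},m_*)$. ∎
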